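# A Short Correctness Proof for Streaming Trigger Graph Materialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognising composite events requires evaluating temporal rules over streams that never end. Mantenoglou (2026) introduced the algorithm STGmat for this task. It applies to forward-propagating, temporally stratified Datalog programs whose rules are separated into extensional and intensional ones. Its correctness theorem says that the graph it builds, forgotten nodes included, holds exactly the perfect model. The existing proof sketch is an induction over strata that starts from the correctness theorem for ordinary trigger graphs. We give a complete proof that needs neither that induction nor that theorem, for every stream with finitely many facts per time-point. It rests on one identity: an iteration of STGmat is one step of naive evaluation. The proof covers negation, recursion, node minimisation, forgetting and termination at each time-point.

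## 1 Introduction

A composite event recognition system reads time-stamped facts and reports the patterns that they form. Mantenoglou (2026) compiles fragments of two pattern languages, LARS and the Event Calculus, into a temporal Datalog with stratified negation. The compiled programs are evaluated with Streaming Trigger Graphs (STGs), which add time and negation to the trigger graphs of Tsamoura et al. (2021). This evaluation method rests on Theorem 3 of Mantenoglou's paper, which states that the algorithm STGmat builds an STG. That theorem is our subject; we do not revisit the two compilations.

The original proof sketch compares the graph with the perfect model by induction over strata. The first stratum is delegated to the correctness of TGmat, the algorithm of Tsamoura et al. Separate steps then advance the stratum and the time-point. Minimisation and forgetting are discussed outside the sketch.

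We compare each iteration with the facts that *the algorithm itself* held one iteration earlier. For this comparison, the lower strata only have to be finished, and we never need to know that they are correct. No inductive hypothesis is therefore required, and the first stratum is treated like any other.

The proof has two steps. **First**, we describe the facts of a node in a way that removes the negative edges and the optimisations from the argument (Proposition 1). **Second**, we show that every iteration applies the immediate consequence operator exactly once (Proposition 2). The theorem follows, because iterating this operator is how the perfect model is constructed. That standard construction is the only outside result we use. The idea of matching iterations with naive evaluation comes from the analysis of semi-naive evaluation (see Section 4).

## 2 Background

This section restates the setting and the algorithm of Mantenoglou (2026).

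### 2.1 Temporal Datalog

A program $P$ is a finite set of function-free rules

$$h \leftarrow b_1,\dots,b_n,\ \mathsf{not}\ c_1,\dots,\mathsf{not}\ c_m \qquad (n,m\ge 0). \tag{1}$$

Every atom has object arguments and one time argument. The time argument is $T$ in the head, and $T-d$ in a body condition, where the integer $d$ is the *offset* of that condition. Time-points are positive integers, and an atom whose time evaluates to less than $1$ is false. The *label* of a fact $p(\boldsymbol x,s)$ is $(p,s)$.

Predicates occurring in heads are *intensional*, and the others are *extensional*. A *stream* $S$ is a set of extensional facts, finitely many for each time-point. As in the original definition of STGs, each rule is either extensional or intensional, meaning that all its body predicates are of that kind. Rules with empty bodies count as extensional. Any program can be put in this form by adding intensional copies of its extensional predicates.

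**Definition 1 (Temporal Datalog$^{\to}_{\ominus}$ Program).** A *temporal stratification* of $P$ is a partition of the labels into a sequence of strata with the following property. In each ground rule instance, no positive condition has its label in a later stratum than the head, and every negative condition has its label in an earlier one. Conditions with time less than $1$ are disregarded. $P$ is a *Temporal Datalog$^{\to}_{\ominus}$ program* if it has a temporal stratification and is *forward-propagating*, i.e., all its offsets are non-negative.

Such a program has an *incremental stratification*. This is a temporal stratification with strata $B_t^j=\Sigma_j\times\{t\}$, ordered first by $t$ and then by $j$, where $\Sigma_1,\dots,\Sigma_N$ partition the predicates. To obtain one, fix $t_0$ larger than all offsets, and group and order the predicates $p$ by the stratum of $(p,t_0)$. Conditions with offset $0$ respect this order at every time-point, and all other conditions refer to earlier time-points.

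**Definition 2 (Naive Evaluation).** For a stratum $B$ and a set of facts $J$, the set $\Gamma_B(J)$ consists of $J$ and the heads of all ground rule instances that have their head label in $B$, all their positive atoms in $J$, and none of their negated atoms in $J$. *Naive evaluation* starts from $S$ and takes the strata in order, iterating $\Gamma_B$ to a fixpoint for each stratum $B$.

The union of the resulting sets is the *perfect model* $I^*$ of $P\cup S$, whichever stratification is used (Apt, Blair and Walker 1988; Przymusinski 1988). The notation $P\cup S\models a$ means $a\in I^*$.

### 2.2 Streaming Trigger Graphs

**Definition 3 (Streaming Execution Graph).** In a *Streaming Execution Graph* (SEG), each node $v$ carries a rule (1) and a time-point $t$. Setting $T=t$ gives each atom of the rule a label, and $v$ takes the label of the head. A node with an extensional rule has no incoming edges. A node with an intensional rule has:

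- for each $b_i$, a *p-edge* from one node $u_i$ with the label of $b_i$; and
- for each $c_i$, an *n-edge* from a set $U_i$ of nodes with the label of $c_i$.

**Definition 4 (Streaming Trigger Graph).** The set $v(S)$ of facts of a node $v$ consists of the atoms $h\sigma$, for the ground substitutions $\sigma$ with $T\sigma=t$ such that

$$b_i\sigma\in u_i(S)\quad(1\le i\le n),\qquad c_i\sigma\notin\bigcup_{u\in U_i}u(S)\quad(1\le i\le m). \tag{2}$$

For an extensional rule, both tests are made against $S$. Let $G(S)=S\cup\bigcup_{v\in G}v(S)$. A SEG $G$ is an *STG for $P\cup S$* if $G(S)=I^*$.

Algorithm 1 is Algorithm 4 of Mantenoglou (2026) in condensed notation. It uses the following terms at iteration $k$, while processing $B_t^j$, for an intensional rule with $T=t$:

- The rule is *recursive* if some $b_i$ has its label in $B_t^j$.
- A tuple $(u_1,\dots,u_n)$ of nodes of $G$ is *consistent* with the rule if each $u_i$ has the label of $b_i$ and was built before iteration $k$.
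- A consistent tuple is *$k$-compatible* if some $u_i$ was built at iteration $k-1$.

A node built *on* a tuple takes its p-edges from that tuple. Its set $U_i$ consists of all nodes of $G$ with the label of $c_i$.

**Algorithm 1** STGmat$(P,S)$

```
 1  k := 0;  G := ∅;  I^0 := ∅;  fix an incremental stratification of P
 2  for t = 1, 2, ... do
 3    read the facts of S with time t
 4    for j = 1, ..., N do
 5      repeat
 6        k := k + 1
 7        for each rule r with head predicate in Σ_j, taking T = t, do
 8          if r is extensional then build one node for r
 9          else if r is not recursive then build a node on each consistent tuple
10          else build a node on each k-compatible tuple
11        G := minDatalog(G)
12        I^k := I^(k-1) ∪ ⋃ { v(S) \ I^(k-1) : v ∈ G built at iteration k }
13      until I^k = I^(k-1)
14    output I^k;  Forget
```

**Minimisation.** The *query* of a node is obtained from its rule, with $T=t$, by recursively replacing each intensional $b_i$ with the query of $u_i$. Negated atoms stay in place and are treated as extensional. The answers to the query are instances of the head, time included. Line 11 deletes nodes of the current iteration one at a time. A node is deleted only if its query is contained, over all databases, in the query of another node still in $G$.

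**Forgetting.** Let $d_p$ be the largest offset of a condition with predicate $p$, or $0$ if there is none. After time $t$, line 14 discards the nodes and stream facts whose label $(p,s)$ satisfies $s\le t-d_p$. The remaining nodes retain their facts and queries.

Two points about the meaning of the theorem deserve mention. First, the graph in memory loses old facts by design, so the graph *built* by the algorithm must include the forgotten nodes. We call a node *kept* if it survives line 11 of its own iteration, and write $G^*$ for the graph of all kept nodes. Second, line 12 skips known facts when it extends $I^k$, but the facts that a node supplies to its successors are those of Definition 4. Example 1 below shows that this distinction is necessary.

## 3 Correctness of Streaming Trigger Graphs

Fix a run of Algorithm 1. The *phase* of a stratum $B$ is the execution of lines 5–13 for $B$. Nodes with a label in $B$ are built only during this phase, and every fact of a node has the label of that node. All edges into a new node come from kept nodes of earlier iterations: p-edges by consistency, and n-edges by stratification. Hence $G^*$ is an acyclic SEG, and $v(S)$ never changes after $v$ is built. Put

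$$J_k=S\cup\bigcup\{v(S): v\text{ is kept and was built at an iteration}\le k\}.$$

Then $J_0=S$, $\ I^k=J_k\setminus S$ and $G^*(S)=\bigcup_k J_k$. Call a ground rule instance *unblocked* if none of its negated atoms lies in $G^*(S)$.

**Proposition 1 (Facts of a Node).** *Let iteration $k$ belong to the phase of $B=B_t^j$. Let $r$ be a rule (1) with head predicate in $\Sigma_j$, and take $T=t$.*

*(a) Every stream fact, and every previously kept node, that has the label of a condition of $r$ is in memory during iteration $k$.*

*(b) An instance $r\sigma$ is unblocked iff none of its negated atoms lies in $J_{k-1}$. Every node $v$ built for $r$ at iteration $k$ satisfies*

$$v(S)=\{h\sigma:\ r\sigma\text{ is unblocked and } b_i\sigma\in u_i(S)\text{ for all } i\}, \tag{3}$$

*where $u_i(S)$ stands for $S$ if $r$ is extensional.*

*(c) Every such node, kept or not, satisfies $v(S)\subseteq J_k$.*

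*Proof.* (a) The label $(p,s)$ of a condition has $t-d_p\le s\le t$. The stream has been read up to time $t$, and only labels with $s\le t-1-d_p$ have been forgotten. Minimisation never deletes a node of an earlier iteration.

(b) If $c_i\sigma$ is extensional, then membership in $S$, in $J_{k-1}$ and in $G^*(S)$ coincide. If it is intensional, its label lies in a stratum before $B$, or has time less than $1$ and belongs to no node. So all kept nodes with this label were built before the phase, and by (a) they are exactly the members of $U_i$. Thus membership in $\bigcup_{u\in U_i}u(S)$, in $J_{k-1}$ and in $G^*(S)$ coincide. This proves the first claim and turns (2) into (3).

(c) Expanding (3) recursively along the p-edges gives the query of $v$, evaluated over $G^*(S)$. If this query is contained in the query of $w$, it follows that $v(S)\subseteq w(S)$. So no deletion in line 11 changes the union of the facts of the nodes in $G$. After line 11, that union is contained in $J_k$. ∎

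The next proposition is the core of the proof. It holds because every tuple with the right labels is used at the first iteration of the phase at which all its members are available.

**Proposition 2 (One Iteration, One Step).** *If iteration $k$ belongs to the phase of $B$, then $J_k=\Gamma_B(J_{k-1})$.*

*Proof.* Let $H$ be the set of heads of the unblocked instances that have their head label in $B$ and their positive atoms in $J_{k-1}$. By Proposition 1(b), $\Gamma_B(J_{k-1})=J_{k-1}\cup H$.

The p-edges of a node $v$ built at iteration $k$ come from kept nodes of earlier iterations, so (3) gives $v(S)\subseteq H$. Hence $J_k\subseteq J_{k-1}\cup H$.

Conversely, let $r\sigma$ witness $h\sigma\in H$. By Proposition 1(c), it suffices to find a node that contains $h\sigma$ and was built at some iteration $\ell\le k$. If $r$ is extensional, line 8 builds one at iteration $k$.

Otherwise, each $b_i\sigma$ is an intensional fact of $J_{k-1}$, so it lies in a kept node $u_i$ built before iteration $k$. Let $\ell\le k$ be the first iteration of the phase that begins after all the $u_i$ have been built. By Proposition 1(a), the tuple $(u_1,\dots,u_n)$ is in memory at iteration $\ell$, and so it is consistent with $r$.

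If $r$ is recursive, some $u_i$ has its label in $B$ and was therefore built in this phase. Then iteration $\ell-1$ also belongs to the phase, and the minimality of $\ell$ means that some member of the tuple was built at iteration $\ell-1$. So the tuple is $\ell$-compatible.

In either case, iteration $\ell$ builds a node for $r$ on this tuple, and by (3) that node contains $h\sigma$. ∎

**Theorem 1 (STGmat Correctness; Mantenoglou 2026, Theorem 3).** *Let $P$ be a Temporal Datalog$^{\to}_{\ominus}$ program, separated into extensional and intensional rules, and let $S$ be a stream with finitely many facts per time-point. Every phase of Algorithm 1 has finitely many iterations, and $G^*$ is an STG for $P\cup S$. The output at time $t$ consists of the intensional facts of $I^*$ with time at most $t$.*

*Proof.* Since $I^k=J_k\setminus S$, Proposition 2 shows that the phase of $B=B_t^j$ iterates $\Gamma_B$ and stops exactly when it reaches a fixpoint.

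It does reach one. Let $C$ be the finite set of objects occurring in $P$ or in the stream up to time $t$. By (2), the facts of each node built so far are closed under the permutations of objects that fix $C$ pointwise. The facts with a label in $B$ form finitely many orbits under these permutations, since an orbit is determined by the predicate, the arguments that lie in $C$, and the equalities among the other arguments. Every iteration that does not end the phase adds a new orbit. (For safe rules, one can simply count the facts over $C$.)

Thus $J_0,J_1,J_2,\dots$ is the naive evaluation of Definition 2, and

$$G^*(S)=\bigcup_k J_k=I^*.$$

Intensional facts with time $s$ are added only in the phases for time $s$, which gives the claim about the output. ∎

We close by showing why line 12 must leave the facts of a node intact. The proof above does not depend on this example.

**Example 1 (Known Facts Must Remain in Their Nodes).** Take $S=\{e(1),f(1)\}$ and the following program, with one stratum per time-point:

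$$\begin{array}{lll}
p(T)\leftarrow e(T),f(T). & s(T)\leftarrow e(T). & p(T)\leftarrow s(T).\\
q(T)\leftarrow s(T). & y(T)\leftarrow p(T),q(T). & z(T)\leftarrow y(T).
\end{array}$$

Iteration 1 builds a $p$-node $u$ with query $e\wedge f$. Iteration 2 builds a $p$-node $u'$ and a $q$-node $w$, both with query $e$. Iteration 3 builds $y$-nodes on $(u,w)$ and $(u',w)$, and minimisation deletes the first. Suppose that $p(1)$ had been erased from $u'$ because it was already in $I^1$. Then the surviving $y$-node would derive nothing, the phase would end, and no node for $z(1)\in I^*$ would be built.

## 4 Summary, Related and Further Work

We derived the correctness of STGmat from the identity $J_k=\Gamma_B(J_{k-1})$. The identity also determines every intermediate set $I^k$ and the length of every phase. Minimisation enters only through Proposition 1(c). Line 11 may therefore be replaced by any deletion of current nodes that preserves the union of the facts in $G$, including a deletion that inspects the data and performs no containment test.

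The language, the graphs, the algorithm and the theorem are due to Mantenoglou (2026), whose sketch is the only earlier proof known to us. Trigger graphs, $k$-compatibility and minimisation by query containment are due to Tsamoura et al. (2021), whose level-by-level construction mimics the rounds of the chase in a setting without time or negation. The unfolding in Proposition 1(c) is their idea, and treating negated atoms as extensional within it is Mantenoglou's.

Justifying an optimised procedure by matching its rounds with those of naive evaluation is classical for semi-naive evaluation (Bancilhon and Ramakrishnan 1986; Abiteboul, Hull and Vianu 1995, Chapter 13). Wang, Wałęga and Cuenca Grau (2022) use this method for DatalogMTL. Proposition 1(a) is the forgetting observation of Mantenoglou (2026). It is a per-predicate version of the result of Ronca et al. (2018, Corollary 10) that the radius of a forward-propagating query is a valid window size. Our contribution is to show that, for STGmat, the match can be checked at an arbitrary iteration in isolation, by one argument for all strata and time-points.

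The identity says nothing about how many nodes an iteration builds, or how much work minimisation saves. Bounding these quantities is a natural next step.

## AI Declaration

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.
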